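# Dimension-free bi-Lipschitz regularity of optimal maps in generalized Wasserstein geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Wasserstein geometry replaces the Euclidean cost by a Mahalanobis cost with weight $(\mathbf M+\rho\mathbf I)^{-1}$. We prove a regularity theorem for its optimal maps in which no constant depends on the dimension, on $\mathbf M$ or on $\rho$. If both marginals have density at most $B$ with respect to a common log-concave measure, the optimal map is $K$-bi-Lipschitz outside a set of mass $O(B\log K/K)$. The rate in $K$ is sharp. The densities may vanish or be discontinuous, their supports are arbitrary, and no spectral alignment is required. The theorem holds in infinite dimensions, including the singular case $\rho=0$. In particular, optimal maps between absolutely continuous measures on Wiener space are bi-Lipschitz for the Cameron–Martin norm outside sets of arbitrarily small mass. The proof combines a Calderón–Zygmund decomposition for optimal transport with an entropy estimate for contact sets. As applications, we justify the limit $\rho\to0$ and construct a bi-Hölder linear Wasserstein embedding in infinite dimensions.

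## 1. Introduction & motivations

The Bures–Wasserstein distance compares covariance matrices through optimal transport of Gaussian measures [3]. It belongs to the Alpha-Procrustes family [16], and it has a generalized version built on a Mahalanobis norm [17]. Goomanee, Han, Jawanpuria and Mishra [14] carry this version to infinite dimensions using a regularized weight $(\mathbf M+\rho\mathbf I)^{-1}$. They leave open the limit $\rho\to0$. They also ask whether the linear Wasserstein embedding used in [19] approximates the generalized distance, and defer its infinite dimensional construction. Both questions call for control of optimal maps between non-Gaussian measures, uniformly in the dimension and in the weight.

Existing regularity results do not provide this control.

* Caffarelli's theory [7] and partial regularity [11] need densities bounded from below, and depend on the dimension. Quantitative regularity of general convex functions [10] needs no lower bound, but its constants also depend on the dimension.
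* Dimension-free Lipschitz bounds are known under convexity assumptions on the log-densities [8], or for log-Lipschitz perturbations of a Gaussian [15].
* On Wiener space, optimal maps were constructed in [12]. Sobolev estimates hold under a Fisher information bound [4], and Sobolev functions admit Lipschitz approximations in the sense of Lusin [1].

The same obstacle appears in stability theory. A Lipschitz optimal map attracts all nearly optimal couplings [13]. Without that hypothesis, sharp stability exponents were found in [22, 25, 29, 30], with constants depending on the dimension. For general bounded targets this dependence is unavoidable [29, 30].

**We show that upper bounds on the two densities, relative to any common log-concave measure, already imply dimension-free regularity.** If the bound is $B$, then for every $K>1$ the optimal map is $K$-bi-Lipschitz outside a set of mass at most
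$$4B\,\frac{1+\log K}{K-1}.$$
This holds for every Mahalanobis weight, in finite or infinite dimensions. It follows from an estimate valid for every convex function (Theorem 2.1). The statement resembles Jones's decomposition of Lipschitz maps into bi-Lipschitz pieces [18], but here one piece suffices and the dimension is absent.

The proof has two steps. First, we replace the given problem by one whose densities lie between $1$ and $K$, changing the map only on a small set. This construction is related to optimal partial transport [9]. The idea of obtaining a Calderón–Zygmund decomposition from an obstacle problem appears, for Riesz transforms, in [23]. Second, we touch the new potential with paraboloids, as in the Alexandrov–Bakelman–Pucci method [6], and measure the contact set using McCann's displacement convexity [21].

We recall the basic objects. For a symmetric positive definite matrix $\mathbf M\in\mathbb S^n_{++}$, write $|h|=(h^\top\mathbf M^{-1}h)^{1/2}$. All Lipschitz constants refer to this norm.

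**Definition 1.1 (Generalized Wasserstein distance [17]).** For probability measures $\sigma,\mu$, set
$$\mathcal W(\sigma,\mu)^2=\min_\pi\int|x-y|^2\,d\pi ,$$
where $\pi$ ranges over their couplings. When this value is finite, the *excess* of a coupling is $\operatorname{ex}(\pi)=\int|x-y|^2d\pi-\mathcal W(\sigma,\mu)^2$.

**Organization of paper.** Section 2 states the finite dimensional results and their sharpness. Section 3 treats infinite dimensions. Section 4 addresses the two questions from [14], and Section 5 concludes. The proofs are in the appendices.

## 2. Regularity of optimal maps: the finite dimensional setting

A *gap function* is a function
$$G(x,y)=|x-y|^2-a(x)-b(y)\ge0,$$
where $a,b:\mathbb R^n\to[-\infty,\infty)$ are Borel. Throughout,
$$\varepsilon(K)=\frac{1+\log K}{K-1},\qquad K>1 .$$

**Theorem 2.1 (Quadratic growth of gap functions).** *Let $m$ be a log-concave probability measure on $\mathbb R^n$, let $G$ be a gap function, and let $K>1$. There are compact sets $E,F$ with*
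$$m(E^c)\le\varepsilon(K),\qquad m(F^c)\le\varepsilon(K),$$
*and $K$-Lipschitz maps $S:E\to\mathbb R^n$ and $S':F\to\mathbb R^n$, such that*
$$G(x,y)\ge\frac1K\max\big\{|y-S(x)|^2,\ |x-S'(y)|^2\big\}\qquad(x\in E,\ y\in F).\tag{2.1}$$

For $\mathbf M=\mathbf I$, every proper lower semicontinuous convex function $\phi$ gives a gap function $2(\phi(x)+\phi^*(y)-\langle x,y\rangle)$. Its zero set is the graph of $\partial\phi$. Thus **every subdifferential becomes $K$-bi-Lipschitz after a set of measure at most $\varepsilon(K)$ is removed from its domain and another from its range.**

For probability measures $\sigma,\mu\ll m$, define
$$\eta(K)=\sup\{\sigma(U)+\mu(V):\ m(U)\le\varepsilon(K),\ m(V)\le\varepsilon(K)\}.\tag{2.2}$$
Absolute continuity gives $\eta(K)\to0$ as $K\to\infty$. If $\sigma,\mu\le Bm$, then $\eta(K)\le2B\varepsilon(K)$. The function $\eta$ does not involve the weight.

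**Theorem 2.2 (Regularity in finite dimensions).** *Let $m$ be a log-concave probability measure on $\mathbb R^n$. Let $\sigma,\mu\ll m$ satisfy $\mathcal W(\sigma,\mu)<\infty$, and let $T$ be the optimal map from $\sigma$ to $\mu$. For every $K>1$ there is a Borel set $A$ with $\sigma(A^c)\le\eta(K)$ such that the following hold.*

1. *For all $x,x'\in A$,*
$$K^{-1}|x-x'|\le|T(x)-T(x')|\le K|x-x'|.\tag{2.3}$$
2. *On $A$ one has $T=\mathbf M\nabla\Phi$, where $\Phi\in C^{1,1}(\mathbb R^n)$ satisfies, almost everywhere,*
$$(2K+1)^{-1}\mathbf M^{-1}\preceq\nabla^2\Phi\preceq(2K+1)\mathbf M^{-1}.$$
3. *For every coupling $\pi$ of $\sigma,\mu$ and every $s>0$,*
$$\pi\big(|y-T(x)|>s\big)\le2\eta(K)+\frac{K\operatorname{ex}(\pi)}{s^2}.\tag{2.4}$$

Part 2 says that a smooth, strongly convex transport potential, which is a common modelling assumption, describes all but a fraction $\eta(K)$ of the transport exactly.

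**Proposition 2.3 (Sharpness).** *The following examples exist on the real line, as $K\to\infty$.*

1. *There are $m$ and $G$ for which any sets satisfying (2.1) with $S$ $K$-Lipschitz have $m(E^c)+m(F^c)\ge(1-o(1))\varepsilon(K)$.*
2. *There are $\sigma,\mu\le2m$ for which any Borel set on which $T$ is $K$-Lipschitz omits $\sigma$-mass at least $(1-o(1))\varepsilon(K)$.*

So Theorem 2.1 is asymptotically optimal up to a factor $2$, and the logarithm is necessary even for bounded densities.

## 3. Regularity of optimal maps: infinite dimensional setting

### 3.1. The extended Mahalanobis norm

As in [14], let $\mathbf M$ be a bounded operator on a separable Hilbert space $\mathcal H$, with an orthonormal eigenbasis and eigenvalues $\omega_k>0$. This basis identifies $\mathcal H$ with $\ell^2$. We work on the larger Polish space $\mathbb R^{\mathbb N}$, where the unitized Gaussians $\mathcal N(0,\mathbf X+\delta\mathbf I)$ of [14] are ordinary Borel probability measures.

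**Definition 3.1.** For $\rho\ge0$ and $h\in\mathbb R^{\mathbb N}$, set
$$|h|_\rho^2=\sum_{k\ge1}\frac{h_k^2}{\omega_k+\rho}\in[0,\infty].$$
Define $\mathcal W_\rho$ and the excess as in Definition 1.1. A probability measure on $\mathbb R^{\mathbb N}$ is *log-concave* if all its finite dimensional marginals are.

No relation between the reference measure $m$ and the weight $\mathbf M$ is assumed. Table 1 lists some special cases.

| Geometry | Reference measure $m$ | Weight |
|---|---|---|
| Wasserstein on $\mathcal H$ | log-concave on $\mathcal H$ | $\mathbf M=\mathbf I$, $\rho=0$ |
| Regularized, unitized | $\mathcal N(0,\mathbf X+\delta\mathbf I)$ | $\rho>0$ |
| Wiener space | $\mathcal N(0,\mathbf M)$ | $\rho=0$ |
| Unregularized, unaligned | any log-concave measure | $\rho=0$ |

*Table 1. Geometries covered by Theorem 3.2.*

### 3.2. The main theorem

**Theorem 3.2 (Regularity in infinite dimensions).** *Let $m$ be a log-concave probability measure on $\mathbb R^{\mathbb N}$ and let $\rho\ge0$. Let $\sigma,\mu\ll m$ satisfy $\mathcal W_\rho(\sigma,\mu)<\infty$, and define $\eta$ by (2.2).*

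1. *The optimal coupling is unique and is induced by a Borel map $T$.*
2. *For every $K>1$ there is a Borel set $A$ with $\sigma(A^c)\le2\eta(K)$ such that*
$$K^{-1}|x-x'|_\rho\le|T(x)-T(x')|_\rho\le K|x-x'|_\rho\qquad\text{for all }x,x'\in A.$$
3. *Inequality (2.4) holds for the norm $|\cdot|_\rho$.*

*In particular, if $\sigma,\mu\le Bm$, the exceptional set in part 2 has mass at most $4B(1+\log K)/(K-1)$.*

Existence results of the type in part 1 go back to [12] on Wiener space and to [24] under synthetic curvature bounds. We include this part because it comes out of the same argument. The contribution is the quantitative regularity in part 2, together with its companion estimate in part 3.

In finite dimensions, an optimal map from an absolutely continuous source is Lipschitz outside sets of arbitrarily small mass, whatever the target. In infinite dimensions even this qualitative statement fails.

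**Proposition 3.3.** *On Wiener space there is an optimal map of finite cost, with source the Wiener measure $\gamma$, that is not Lipschitz for the Cameron–Martin norm on any set of positive measure.*

Taking $m=\gamma$ shows that the hypothesis $\mu\ll m$ cannot be dropped. Taking $m=(\gamma+\mu)/2$ shows that log-concavity cannot be dropped.

## 4. Applications to the infinite dimensional generalized Wasserstein geometry

### 4.1. Removing the regularization

**Corollary 4.1 (The limit $\rho\to0$).** *For all probability measures $\sigma,\mu$, one has $\mathcal W_\rho(\sigma,\mu)\uparrow\mathcal W_0(\sigma,\mu)$ as $\rho\downarrow0$. Suppose that the limit is finite and that $\sigma,\mu\ll m$ with $m$ log-concave. Then the optimal maps satisfy, for all $K>1$ and $s>0$,*
$$\sigma\big(|T_\rho-T_0|_\rho>s\big)\le2\eta(K)+\frac K{s^2}\big(\mathcal W_0(\sigma,\mu)^2-\mathcal W_\rho(\sigma,\mu)^2\big).$$
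*In particular, $\|T_\rho-T_0\|_{\mathcal H}\to0$ in $\sigma$-probability.*

### 4.2. The generalized linear Wasserstein embedding

Fix $\rho\ge0$, a log-concave $m$ and a source $\sigma\le Bm$. The linear Wasserstein embedding sends $\mu$ to $T_\mu-\mathrm{id}$, where $T_\mu$ is the optimal map from $\sigma$ to $\mu$. By Theorem 3.2 it is defined for all $\mu\ll m$ at finite distance from $\sigma$. Write $\|v\|_q$ for the $L^q$ norm of $|v|_\rho$.

**Corollary 4.2 (Distortion of the embedding).**

1. *Let $\mu\le Bm$ and let $\nu$ be any probability measure. Put $d=\mathcal W_\rho(\mu,\nu)$ and $R=\mathcal W_\rho(\sigma,\mu)+d$, and assume $0<d\le R<\infty$. If $(x,y')$ is an optimal coupling of $\sigma,\nu$, then for $1\le q<2$,*
$$\|y'-T_\mu(x)\|_q\le21\sqrt B\,R\Big(\frac dR\Big)^{\frac1q-\frac12}\log^{3/2}\frac{4BR}{d}.$$
2. *Suppose $m$ is Gaussian with covariance at most $\Lambda^2(\mathbf M+\rho\mathbf I)$. For every $0<\theta<1/4$ there is $C$, depending only on $B$ and $\theta$, such that for all $\mu,\nu\le Bm$,*
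$$\mathcal W_\rho(\mu,\nu)\le\|T_\mu-T_\nu\|_2\le C\Lambda^{1-\theta}\,\mathcal W_\rho(\mu,\nu)^\theta .$$

Part 1 allows $\nu$ to be discrete, as in graph embeddings, provided $d$ is finite. Part 2 covers Wiener space with $\Lambda=1$, and every unitized Gaussian when $\rho>0$.

## 5. Discussions

The dimension and the Mahalanobis weight play no role in the first-order regularity of optimal maps, once a small mass is discarded.

* The discarded mass is controlled by the absolute continuity of the marginals with respect to a log-concave measure.
* For bounded densities, the trade-off between the Lipschitz constant $K$ and the discarded mass is exactly of order $\log K/K$.
* The estimates persist at $\rho=0$, although the weight may then be unbounded.

Our results concern the transport member $\alpha=1/2$ of the Alpha-Procrustes family. We have not proved that the maps in Theorem 3.2 are Fréchet differentiable relative to large sets. Such a statement would be a natural infinite dimensional form of Alexandrov's theorem.

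## Appendix A. Standard theorems used in the proofs

Write $H(\nu|m)=\int\log(d\nu/dm)\,d\nu$ for the relative entropy, with value $+\infty$ if $\nu\not\ll m$.

**Optimal couplings** [28, Theorems 4.1, 4.6, 5.10], [20]. On Polish spaces, the set of couplings is weakly compact, and a nonnegative lower semicontinuous cost has an optimal coupling. A restriction of an optimal coupling of finite cost is optimal between its own marginals. For a continuous cost $c$ on compact spaces, the optimal value is the supremum of $\int f\,d\sigma+\int g\,d\mu$ over continuous $f,g$ with $f(x)+g(y)\le c(x,y)$.

For the quadratic cost on $\mathbb R^n$ with finite optimal value, some gap function $G$ vanishes almost everywhere on an optimal coupling. If $\sigma$ has a Lebesgue density, that coupling is unique and is induced by a map.

We use two consequences. First, this gap function satisfies
$$\int G\,d\pi=\operatorname{ex}(\pi)\tag{A.1}$$
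for every coupling $\pi$ of finite cost. Indeed, truncate $a,b$ at $\pm j$. The integral of $a_j(x)+b_j(y)$ does not depend on the coupling. Its positive and negative parts increase to those of $a(x)+b(y)$, and the positive part is at most the cost. Now let $j\to\infty$.

Second, *if nonnegative lower semicontinuous costs $c_j$ increase to $c$, their optimal values $V_j$ increase to that of $c$.* Indeed, a weak limit point $\pi$ of optimal couplings satisfies $\int c_i\,d\pi\le\lim_jV_j$ for each $i$, and we let $i\to\infty$.

**Log-concave measures** [5]. A log-concave probability measure on $\mathbb R^n$ has a log-concave density on the affine hull of its support. This density is positive and continuous in the relative interior of the support.

**Displacement convexity** [21], [2, Theorem 9.4.10]. Let $m$ be log-concave on a Euclidean space, and let $U$ be an optimal map from $m$ to a measure $\nu$ with finite second moment. Then, for $0\le t\le1$,
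$$H\big(((1-t)\mathrm{id}+tU)_\#m\,\big|\,m\big)\le tH(\nu|m).\tag{A.2}$$

**Minimax** [26]. If a function is affine and continuous in each of two variables, ranging over convex sets of which the first is compact, then $\min\sup=\sup\min$.

**Talagrand's inequality** [27]. If $m$ is Gaussian on $\mathbb R^n$ with covariance at most $\Lambda^2\mathbf M$, then $\mathcal W(\nu,m)^2\le2\Lambda^2H(\nu|m)$.

## Appendix B. Proofs for the finite dimensional setting

The change of variables $x\mapsto\mathbf M^{-1/2}x$ preserves log-concavity and relative densities. We may therefore assume $\mathbf M=\mathbf I$.

### B.1. A Calderón–Zygmund decomposition for optimal transport

**Lemma B.1.** *Let $Y$ be a compact metric space, $m$ a probability measure on $Y$, $G:Y\times Y\to[0,\infty)$ continuous, and $K>1$. There are $f,g\in C(Y)$ and a finite measure $\tilde\pi$ on $Y\times Y$ such that:*

1. *both marginals of $\tilde\pi$ lie between $m$ and $Km$;*
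2. *$\tilde G(x,y)=G(x,y)-f(x)-g(y)$ is nonnegative and vanishes on $\operatorname{supp}\tilde\pi$;*
3. *$m(f<0)\le1/K$ and $m(g<0)\le1/K$.*

*Proof.* Consider the convex sets
$$\mathcal U=\{(u,w)\in L^2(m)^2:1\le u,w\le K\},\qquad\mathcal A=\{(f,g)\in C(Y)^2:f(x)+g(y)\le G(x,y)\},$$
and the functional $L=\int(fu+gw)\,dm$. Since $\mathcal U$ is weakly compact, the minimax theorem gives
$$\min_{\mathcal U}\sup_{\mathcal A}L=\sup_{\mathcal A}J,\qquad J(f,g)=\int\big(\min(f,Kf)+\min(g,Kg)\big)\,dm .$$

We check that $\sup J$ is attained. The functional $J$ is increasing in both arguments. So we may replace $f$ by $\min_y[G(\cdot,y)-g(y)]$, and then $g$ by $\min_x[G(x,\cdot)-f(x)]$. The resulting pairs are equicontinuous. With $r=\max f$ and $D=\max G$, they satisfy
$$r-D\le f\le r,\qquad -r\le g\le D-r .$$
Hence $J\le\min(r,Kr)+\min(D-r,K(D-r))$, which tends to $-\infty$ as $|r|\to\infty$. A maximizing sequence is therefore bounded, and the Arzelà–Ascoli theorem gives a maximizer $(f,g)$.

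Let $(u,w)$ attain the minimum on the left. Then
$$J(f,g)\le L(u,w;f,g)\le\sup_{\mathcal A}L(u,w;\cdot)=J(f,g),$$
so both inequalities are equalities. The first equality gives, $m$-almost everywhere,
$$u=K\text{ on }\{f<0\},\quad u=1\text{ on }\{f>0\},\quad w=K\text{ on }\{g<0\},\quad w=1\text{ on }\{g>0\}.$$
The constant pairs $(r,-r)$ belong to $\mathcal A$, so finiteness of the supremum forces $um$ and $wm$ to have equal mass. Let $\tilde\pi$ be an optimal coupling of them for the cost $G$. The second equality and Kantorovich duality give $\int\tilde G\,d\tilde\pi=0$. This proves parts 1 and 2.

On $\operatorname{supp}\tilde\pi$ we have $f(x)+g(y)=G(x,y)\ge0$. Thus $f(x)<0$ implies $g(y)>0$ there, and
$$K\,m(f<0)=\int_{\{f<0\}}u\,dm\le\int_{\{g>0\}}w\,dm=m(g>0)\le1 .$$
The bound for $g$ is symmetric. ∎

### B.2. An entropy estimate for the contact set

**Lemma B.2.** *Let $Y\subset\mathbb R^k$ be a convex body. Let $m$ be a log-concave probability measure on $Y$ with density bounded above and away from zero. Let $\tilde a,\tilde b\in C(Y)$ satisfy*
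$$\tilde G(x,y)=|x-y|^2-\tilde a(x)-\tilde b(y)\ge0\quad\text{on }Y\times Y.$$
*Suppose $\tilde G$ vanishes on the support of a measure $\tilde\pi$ whose first marginal is at least $m$ and whose second marginal is at most $Km$, with $K>1$. Then there are a compact set $\Gamma\subset Y$ with $m(\Gamma)\ge K^{-1/(K-1)}$ and a $K$-Lipschitz map $S:\Gamma\to Y$ such that*
$$\tilde G(x,y)\ge K^{-1}|y-S(x)|^2\qquad(x\in\Gamma,\ y\in Y).\tag{B.1}$$

*Proof.* Put $t=1/K$.

*Step 1: the contact set.* Let $\Gamma$ be the set of $x\in Y$ for which some point $S(x)\in Y$ satisfies (B.1) for all $y\in Y$. It is the projection of a compact set, hence compact.

The first marginal of $\tilde\pi$ has full support, so $\tilde G(x,\cdot)$ has a zero for every $x\in Y$. For $x\in\Gamma$, inequality (B.1) shows that $S(x)$ is its only zero. For $x,x'\in\Gamma$ it follows that
$$2\langle x-x',S(x)-S(x')\rangle=\tilde G(x,S(x'))+\tilde G(x',S(x))\ge2t|S(x)-S(x')|^2 .$$
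So $S$ is $K$-Lipschitz. Moreover, the restriction of $\tilde\pi$ to $\Gamma\times Y$ is carried by the graph of $S$. The bounds on its marginals give
$$\lambda:=S_\#(m|_\Gamma)\le Km.\tag{B.2}$$

*Step 2: a geodesic through the contact set.* For $z\in Y$, let $U(z)$ be a Borel choice of minimizer of
$$y\mapsto(1-t)|z-y|^2-\tilde b(y)$$
on $Y$. The minimum value and $\tilde b$ form a continuous dual pair for the cost $(1-t)|z-y|^2$, with equality on the graph of $U$. Hence $U$ is monotone, and it is an optimal map from $m$ to $\nu=U_\#m$.

Set $X(z)=(1-t)z+tU(z)$. For every $y\in Y$,
$$|X(z)-y|^2-\tilde b(y)=\big[(1-t)|z-y|^2-\tilde b(y)\big]+t|U(z)-y|^2-t(1-t)|z-U(z)|^2 .$$
The bracket is smallest at $y=U(z)$. Therefore
$$\tilde G(X(z),y)\ge\tilde G(X(z),U(z))+t|y-U(z)|^2\ge t|y-U(z)|^2 .$$
Thus $X(z)\in\Gamma$ and $S(X(z))=U(z)$. The measure $m_t=X_\#m$ is carried by $\Gamma$, and $S_\#m_t=\nu$.

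*Step 3: entropy.* Monotonicity of $U$ gives $|X(z)-X(z')|\ge(1-t)|z-z'|$. So $m_t$ has a bounded Lebesgue density, and hence a bounded density $\varphi$ with respect to $m$. In particular $H(m_t|m)<\infty$.

Write $\nu=\bar\varphi\lambda$, where $\bar\varphi\circ S$ is the conditional expectation of $\varphi$ given $S$ under $m|_\Gamma$. By (B.2) and Jensen's inequality,
$$H(\nu|m)\le\int\bar\varphi\log\bar\varphi\,d\lambda+\log K\le H(m_t|m)+\log K .$$
Together with (A.2), this gives $H(m_t|m)\le t\big(H(m_t|m)+\log K\big)$. Since the entropy is finite, we can rearrange. As $m_t$ is carried by $\Gamma$, Jensen's inequality then yields
$$-\log m(\Gamma)\le H(m_t|m)\le\frac{t\log K}{1-t}=\frac{\log K}{K-1}.\qquad∎$$

### B.3. Proof of Theorem 2.1

If $m$ is a point mass, take $E=F$ to be that point and $S=S'=\mathrm{id}$. Otherwise work in the affine hull of its support. Choose a convex body $Y$ in the relative interior of the support with
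$$m(Y^c)\le\frac1{K-1}-\frac1K .$$
The conditional measure $m_Y=m(\cdot\mid Y)$ is log-concave, with density bounded above and away from zero on $Y$.

It suffices to prove (2.1) for a smaller gap function on $Y\times Y$, and we can choose one with $a,b$ continuous. If $G\equiv\infty$ on $Y\times Y$, take $a=b=0$. Otherwise replace $a$ by $\inf_{y\in Y}[|\cdot-y|^2-b(y)]$, and then $b$ by $\inf_{x\in Y}[|x-\cdot|^2-a(x)]$. Both functions increase, become finite and Lipschitz on $Y$, and keep $G\ge0$.

Apply Lemma B.1 to $m_Y$ and $G$. The resulting $\tilde G$ and $\tilde\pi$ satisfy the hypotheses of Lemma B.2, also with the two variables exchanged. We obtain $(\Gamma,S)$ and $(\Gamma',S')$. Define
$$E=\Gamma\cap\{f\ge0\},\qquad F=\Gamma'\cap\{g\ge0\}.$$
On $E\times F$ we have $G\ge\tilde G$, so (2.1) follows from (B.1). Finally,
$$m(E^c)\le m(Y^c)+\frac1K+\big(1-K^{-1/(K-1)}\big)\le\frac{1+\log K}{K-1},$$
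and the same holds for $F$. ∎

### B.4. Proof of Theorem 2.2

Both marginals have densities on the affine hull of $\operatorname{supp}m$. So $T$ exists, and there is a gap function with $G(x,T(x))=0$ for $\sigma$-almost every $x$. Apply Theorem 2.1 and put
$$A=\{x\in E:\ T(x)\in F,\ G(x,T(x))=0\}.$$
Then $\sigma(A^c)\le\sigma(E^c)+\mu(F^c)\le\eta(K)$.

*Part 1.* For $x\in A$, inequality (2.1) gives $T(x)=S(x)$ and $x=S'(T(x))$. Both $S$ and $S'$ are $K$-Lipschitz.

*Part 3.* The complement of $A\times F$ has $\pi$-mass at most $2\eta(K)$. On $A\times F$ we have $|y-T(x)|^2\le KG(x,y)$. Apply Markov's inequality and (A.1).

*Part 2.* We may assume $A\neq\emptyset$. Take a finite cycle $(x_i)$ in $A$, and put $y_i=T(x_i)$ and
$$Q=\sum_i\big(|x_i-x_{i+1}|^2+|y_i-y_{i+1}|^2\big).$$
By (2.1),
$$\sum_i\langle x_i,y_i-y_{i+1}\rangle=\frac12\sum_iG(x_i,y_{i+1})\ge\frac Q{4K},\qquad\sum_i\langle y_i,x_i-x_{i+1}\rangle=\frac12\sum_iG(x_{i+1},y_i)\ge0 .$$
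Let $\tau=1/(2K)$. Extend each transport segment by setting $p=x-\tau(y-x)$ and $q=y+\tau(y-x)$. Expanding gives
$$\sum_i\langle p_i,q_i-q_{i+1}\rangle\ge(1+\tau)^2\frac Q{4K}-\tau(1+\tau)\frac Q2\ge0 .$$
The pairs $(p,q)$ are thus cyclically monotone. By Rockafellar's theorem, $q\in\partial\chi(p)$ for a single proper lower semicontinuous convex function $\chi$.

With $s=1/(2K+2)$ we have $x=(1-s)p+sq$. Hence $p=\nabla h^*(x)$, where $h=\frac{1-s}2|\cdot|^2+s\chi$. The conjugate $h^*$ is $C^{1,1}$ on $\mathbb R^n$, with $0\preceq\nabla^2h^*\preceq\frac{2K+2}{2K+1}\mathbf I$. Since $y=(2K+1)x-2Kp$, the function
$$\Phi=\tfrac{2K+1}2|\cdot|^2-2Kh^*$$
satisfies $\nabla\Phi=T$ on $A$. Its Hessian lies between $(2K+1)^{-1}\mathbf I$ and $(2K+1)\mathbf I$. ∎

### B.5. Proof of Proposition 2.3

Let $\lambda=K+1$ and $\psi(x)=\min(e^{-x},\lambda e^{-\lambda x})$ for $x>0$. The two functions cross at $\log\lambda/(\lambda-1)$, so
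$$I:=\int_0^\infty\psi\,dx=1-(1-\lambda^{-1})\lambda^{-1/(\lambda-1)}=(1+o(1))\,\varepsilon(K).$$

For part 1, let $m$ have density $e^{-x}$ on $(0,\infty)$, and take the gap function $G(x,y)=(y-\lambda x)^2/\lambda$. If $x\in E$ and $\lambda x\in F$, then $S(x)=\lambda x$. Since $\lambda>K$, there is at most one such $x$. Therefore
$$m(E^c)+m(F^c)=\int_0^\infty\big(\mathbf 1_{x\notin E}\,e^{-x}+\mathbf 1_{\lambda x\notin F}\,\lambda e^{-\lambda x}\big)\,dx\ge I .$$

For part 2, let $m$ have density $\frac12e^{-|x|}$. Let $\sigma$ have density $e^x/(1+I)$ for $x<0$ and $\psi(x)/(1+I)$ for $x>0$. Put $T(x)=\max(x,\lambda x)$ and $\mu=T_\#\sigma$. Then $\sigma,\mu\le2m$, and $T$ is optimal because it is increasing. A set on which $T$ is $K$-Lipschitz contains at most one positive point, so it omits mass at least $I/(1+I)$. ∎

## Appendix C. Proofs for the infinite dimensional setting

### C.1. Proof of Theorem 3.2

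We drop the subscript $\rho$. Let $P_n$ keep the first $n$ coordinates and set the others to zero. The projected measures $\sigma_n,\mu_n$ are absolutely continuous with respect to the log-concave measure $m_n$. Their function (2.2) is at most $\eta$, since it is the same supremum taken over cylinder sets.

Every coupling of $\sigma_n,\mu_n$ lifts to a coupling of $\sigma,\mu$. The costs $|P_n(x-y)|^2$ increase to $|x-y|^2$, so Appendix A gives $\mathcal W(\sigma_n,\mu_n)\uparrow\mathcal W(\sigma,\mu)$. Hence, for any coupling $\pi$ of finite cost, the excess $\operatorname{ex}_n(\pi)$ of its projection tends to $\operatorname{ex}(\pi)$.

Let $T_n$ be the optimal map from $\sigma_n$ to $\mu_n$, and put $v_n(x)=T_n(P_nx)-P_nx$. This function takes values in the separable Hilbert space $\mathcal H_\rho=\{h:|h|<\infty\}$. By (2.4),
$$\pi\big(|P_n(y-x)-v_n(x)|>s\big)\le2\eta(K)+K\operatorname{ex}_n(\pi)/s^2.\tag{C.1}$$
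Also $P_n(y-x)\to y-x$ in $\mathcal H_\rho$, $\pi$-almost surely.

*Part 1.* Let $\pi$ be optimal. Letting $n\to\infty$ and then $K\to\infty$ in (C.1) shows that $v_n(x)\to y-x$ in $\pi$-probability. So $(v_n)$ is Cauchy in $\sigma$-probability. Its limit $v$ does not depend on $\pi$, and $y=x+v(x)$ holds $\pi$-almost surely. Set $T=\mathrm{id}+v$.

*Part 3.* For any $\pi$ of finite cost, $|P_n(y-x)-v_n(x)|\to|y-T(x)|$ in probability. Pass to the limit in (C.1).

*Part 2.* Let $A_n$ be the preimage under $P_n$ of the set given by Theorem 2.2, so that $\sigma(A_n^c)\le\eta(K)$. Pass to a subsequence along which $v_n\to v$ almost surely. By the Banach–Saks theorem, after a further extraction and relabelling, the averages
$$\zeta_N=\frac1N\sum_{n\le N}\mathbf 1_{A_n}$$
converge in $L^2(\sigma)$ to a function $\zeta$ with values in $[0,1]$. They converge almost surely along some sequence $N_j$.

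Let $A$ be the set where $v_n\to v$, $\zeta_{N_j}\to\zeta$ and $\zeta>1/2$. Then
$$\sigma(A^c)\le2\int(1-\zeta)\,d\sigma\le2\eta(K).$$
For any $x,x'\in A$,
$$\liminf_j\frac1{N_j}\sum_{n\le N_j}\mathbf 1_{A_n}(x)\mathbf 1_{A_n}(x')\ge\zeta(x)+\zeta(x')-1>0 .$$
So infinitely many sets $A_n$ contain both points. For these indices, (2.3) reads
$$K^{-1}|P_n(x-x')|\le|P_n(x-x')+v_n(x)-v_n(x')|\le K|P_n(x-x')| .$$
If $|x-x'|<\infty$, the limit gives the claim. If $|x-x'|=\infty$, then $|T(x)-T(x')|=\infty$ as well, because $v(x),v(x')\in\mathcal H_\rho$. ∎

### C.2. Proof of Proposition 3.3

After rescaling the coordinates, $\gamma$ is the standard Gaussian product measure and the Cameron–Martin norm is the $\ell^2$ norm. Define
$$T(x)_k=x_k+\operatorname{sign}(x_k)/k .$$
Its cost is $\sum k^{-2}<\infty$. Each coordinate is an optimal map between the corresponding one-dimensional marginals, so $T$ is optimal.

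Let $\gamma(A)>0$ and $K>1$. By the second Borel–Cantelli lemma, almost surely $0<|x_k|\le1/(Kk)$ for infinitely many $k$. Let $\iota_N$ change the sign of the first such coordinate with $k>N$. This map preserves $\gamma$ and fixes the first $N$ coordinates. Approximating $A$ by cylinder sets gives $\gamma(A\,\triangle\,\iota_N^{-1}A)\to0$.

So for large $N$ there is $x\in A$ with $x'=\iota_Nx\in A$ and $x'\ne x$. If $k$ is the changed coordinate, then
$$|T(x)-T(x')|=2|x_k|+2/k\ge(1+K)|x-x'| .$$
Thus $T$ is not $K$-Lipschitz on $A$. ∎

## Appendix D. Proofs for Section 4

### D.1. Proof of Corollary 4.1

The costs $|x-y|_\rho^2$ increase to $|x-y|_0^2$, so the distances converge by Appendix A. For the cost $|x-y|^2_\rho$, the coupling induced by $T_0$ has excess at most $\mathcal W_0^2-\mathcal W_\rho^2$. Theorem 3.2(3) gives the inequality. For $\rho\le1$ we have $\|h\|_{\mathcal H}^2\le(\|\mathbf M\|+1)|h|_\rho^2$. Letting $\rho\to0$ and then $K\to\infty$ gives convergence in probability. ∎

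### D.2. Proof of Corollary 4.2

We first choose $K$ in (2.4). Let $\pi$ couple $\sigma,\mu\le Bm$, put $\xi=|y-T_\mu(x)|_\rho$, and suppose $p=\pi(\xi>s)>0$. Take $u=B/p$ and $K=40u\log(4u)$. Then
$$1+\log K\le4\log(4u),\qquad K-1\ge32u\log(4u).$$
So $2\eta(K)\le4B\varepsilon(K)\le p/2$, and (2.4) gives $s^2p^2\le80B\operatorname{ex}(\pi)\log(4B/p)$. The decreasing rearrangement of $\xi$ therefore satisfies
$$\xi^*(p)\le p^{-1}\sqrt{80B\operatorname{ex}(\pi)\log(4B/p)},\qquad0<p<1.\tag{D.1}$$

*Part 1.* By gluing, add to $(x,y')$ a variable $y$ with law $\mu$ and $\|y-y'\|_2=d$. The triangle inequality gives $\|x-y'\|_2\le R$ and $\|x-y\|_2\le R+d$. So the law $\pi$ of $(x,y)$ satisfies
$$\operatorname{ex}(\pi)\le(R+d)^2-(R-d)^2=4Rd,\qquad\|\xi\|_2\le2R .$$
Put $\kappa=d/R$ and $\ell=\log(4B/\kappa)\ge1$. Use Hölder's inequality on $(0,\kappa)$. On $(\kappa,1)$ use (D.1) and $\int_\kappa^1p^{-q}dp\le\kappa^{1-q}\ell$. This gives
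$$\|\xi\|_q\le R\kappa^{1/q-1/2}\big(2+18\sqrt B\,\ell^{3/2}\big).$$
Adding $\|y-y'\|_q\le d\le R\kappa^{1/q-1/2}$ proves the claim.

*Part 2.* The lower bound holds because $(T_\mu,T_\nu)$ couples $\mu$ and $\nu$. For the upper bound we may assume $d>0$.

Talagrand's inequality, applied to projections, gives $\mathcal W_\rho(\lambda,m)^2\le2\Lambda^2\log\beta$ for every probability measure $\lambda\le\beta m$. In particular $R\le C_B\Lambda$.

Put $v=T_\mu-\mathrm{id}$ and $w=T_\nu-\mathrm{id}$. If $p=\sigma(|v|_\rho>s)>0$, condition the optimal coupling on this event. The result is optimal between two measures bounded by $(B/p)m$, so $s\le2\Lambda\sqrt{2\log(B/p)}$. Thus $p\le Be^{-s^2/(8\Lambda^2)}$, and $\|v\|_r\le C_{B,r}\Lambda$ for every finite $r$.

Choose $r$ with $\frac12-\frac1r>2\theta$, and let $q=r/(r-1)$. Since $\|w\|_2\le R$ and $\|v\|_2=R-d$,
$$\|w-v\|_2^2=\|w\|_2^2-\|v\|_2^2-2\int\langle w-v,v\rangle_\rho\,d\sigma\le2Rd+2\|w-v\|_q\|v\|_r .$$
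Part 1 gives $\|w-v\|_q\le C_{B,\theta}R^{1-2\theta}d^{2\theta}$, because $\frac1q-\frac12>2\theta$. As $d\le R\le C_B\Lambda$, the right side is at most $C_{B,\theta}\Lambda^{2-2\theta}d^{2\theta}$. ∎
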